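# LOWER BOUNDS ON THE COMMUNICATION NEEDED TO CHECK REGULARITY CONDITIONS IN CONCAVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Much of the economic interest of Lagrangian multipliers comes from decentralization. Once shadow prices and marginal valuations have been posted, an optimum can be confirmed by agents each of whom knows only one of the functions in the problem. Multipliers need not exist, however, and the conditions for their existence concern all the functions together.

For differentiable problems, Arrow, Hurwicz, and Uzawa [3] found the weakest constraint qualification. Oniki [14] studied concave problems with $n$ variables and $m$ constraints, without differentiability, and asked two questions. Which problems are reducible to saddle-point problems? Can a weakest constraint qualification be given, as in [3]? He settled the question of reducibility by a condition on iterated directional derivatives along finitely many auxiliary vectors [14, (46)], and gave a sufficient constraint qualification. Such derivatives reappear in Nesterov [13], and related recursions in Roshchina and Tunçel [16] and Scott [17]. The weakest qualification is now known in a dual form [8, Section VII.2].

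Each of Oniki's auxiliary vectors is chosen from a cone that depends on all the functions. It is natural to ask how far his conditions can be simplified by looking at the functions one at a time. We give each function to a different agent and count the real numbers the agents must share to obtain an exact answer in the worst case. Integers are free. The only restriction on the agents' rules is that they be semialgebraic on semialgebraic families of functions. This admits derivatives of every order, supergradients, closures, and tangent cones, but excludes devices such as interleaving digits.

Under this restriction we prove three results.

* **Certifying the answer (Section III).** Reducibility can be certified with $\max_{0\le r\le \min(m,n)}r(n-r)$ real numbers, and its failure with $n(n-1)/2$. Neither number can be lowered (Theorem 1).

* **Finding the answer (Section IV).** This is the main result. For $n\ge3$ and $d\ge2$ we construct problems with one constraint, in which each of the two functions is specified by a polynomial of degree at most $d$ in $n-2$ variables. Deciding their reducibility takes exactly $\binom{n+d-2}{d}$ real numbers (Theorem 2). That is, no dialogue does better than the complete disclosure of one function. Randomization with bounded error does not help. Consequently, for $n\ge3$, no condition equivalent to Oniki's can be evaluated with a number of real messages bounded in terms of $n$ and $m$.

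* **Constraint qualifications (Section V).** Let $n\ge3$. For differentiable concave constraints, certifying the weakest qualification takes exactly $(m-1)(n-1)$ real numbers. Without differentiability no finite number suffices once $m\ge2$ (Theorem 3).

The notion of certificate, and the argument of Lemma 1, come from Hurwicz [9] and Mount and Reiter [12]. Calsamiglia [5] showed that no finite number suffices in economies with increasing returns, whereas our problems are concave. Dialogues with real messages were studied by Abelson [1] and, for decision problems with polynomial messages, by Grigoriev [6]. Their main tool is the rank of a matrix of mixed second derivatives. For the function underlying Theorem 2 that rank is $n-2$, whatever the degree.

The closest predecessor of Theorem 2 known to us is due to Luo and Tsitsiklis [11]. They proved that computing a root of the sum of two polynomials in one variable by smooth messages requires essentially complete disclosure. Theorem 2 treats any number of variables and asks only for a yes-or-no answer. It also allows discontinuous rules and unlimited discrete communication. Its proof follows the rank through the dialogue and charges each drop to the agent who causes it.

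Theorems 1 and 2 together contrast with the case of binary messages, where short certificates for both answers always yield a short dialogue [2]. For the number of bits needed in optimization, see [18].

## II. Preliminaries: Certificates and Dialogues

1. A *problem* is to maximize $f(x)$ subject to $g_j(x)\ge0$ $(j=1,\dots,m)$, where $m\ge1$ and all the functions are real-valued and concave on $R^n$. The point under examination is the origin, and we assume $g_j(0)=0$ for all $j$.[1/] We write $\partial\varphi$ for the compact convex set of supergradients of $\varphi$ at the origin, and put
$$\Gamma_j=\{yc\mid y\ge0,\ c\in\partial g_j\}.$$

The problem is *reducible* if $(0,y)$ is a saddle-point of $f+\sum y_jg_j$ for some $y\ge0$. By [14, Theorem 2], this is the property that Oniki's condition characterizes. By the sum rule [15, Theorem 23.8], it is equivalent to

$$0\in\partial f+\Gamma_1+\dots+\Gamma_m. \tag{1}$$

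The constraints are *Lagrange regular* if the problem is reducible for every $f$ for which the origin is an optimum. Let $S$ be the feasible set, and let $S^*=\{c\mid c\cdot x\ge0\text{ for all }x\in S\}$. The origin is an optimum if and only if $\partial f$ meets $-S^*$ [15, Theorem 27.4]. Since $\Gamma_j\subset S^*$ and $f$ may be linear, regularity is equivalent to

$$S^*=\Gamma_1+\dots+\Gamma_m. \tag{2}$$

For a nonempty compact convex set $C$, define

$$h_C(x)=\min_{c\in C}c\cdot x,\qquad \hat h_C(x)=\min\{h_C(x),-|x|^2\}. \tag{3}$$

Then $\partial h_C=C$ and $\partial\hat h_C=\operatorname{conv}(C\cup\{0\})$. As constraints, the two functions have the same cone $\Gamma$. The second leaves the origin as the only feasible point.

2. Agent $0$ knows $f$, and agent $j$ knows $g_j$. A *family* is a semialgebraic function $\varphi_a(x)$ of $(a,x)\in A\times R^n$, concave in $x$, where $A$ is a semialgebraic set.

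TEST: A test is a relation between a concave function $\varphi$ and a vector $z\in R^N$ such that, for every family, the set of $(a,z)$ for which $(\varphi_a,z)$ satisfies the relation is semialgebraic.

By the Tarski–Seidenberg theorem [4], any statement built from values of $\varphi$, arithmetic, inequalities, and quantifiers over real numbers is a test.

CERTIFICATE SYSTEM: A certificate system of size $N$ assigns to each integer $w$ one test for each agent, with $z\in R^N$. It certifies a property in a class of problems if a problem of the class has the property exactly when some *certificate* $(w,z)$ passes the tests of all the agents.

The integer may encode any finite list of rational data. We may let $z$ range over a semialgebraic set of dimension at most $N$, since such a set is a finite union of semialgebraic images of $R^N$.

DIALOGUE: In a dialogue the agents make public announcements, each of which is an integer or a real number. The *pattern* of a history is what remains when the values of the real announcements are erased.

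* The pattern determines whether the dialogue stops, and with what verdict. If it continues, the pattern determines who speaks next and which kind of number is announced.
* Given the pattern, the announcement is a function of the speaker's own function and of the earlier real announcements.
* For a real announcement, the graph of this function must be a test. For an integer announcement, each level set must be a test.

The dialogue must stop on every problem of the class considered. Its *cost* is the supremum, over the class, of the number of real announcements.

3. If two problems pass the same certificate, so does any problem that takes each of its functions from one of the two. We use this observation together with the following lemma.

LEMMA 1: Suppose that families, one for each agent, define for every $a\in A$ a problem of the class having the certified property. If each certificate is passed for at most countably many $a$, then the size $N$ is at least $\dim A$.

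Proof: For each $w$, the set of $(a,z)$ passing all the tests is semialgebraic. Its fibers over $z$ are countable, hence finite, so its dimension is at most $N$. The projections of these countably many sets cover $A$. A cell of dimension greater than $N$ cannot be covered in this way, since each projection has measure zero in it. (QED)

## III. Certificates for and against the Lagrangian Reduction

THEOREM 1: In the class of all problems with $n$ variables and $m$ constraints, the least size of a certificate system is

(a) $\max\{r(n-r)\mid 0\le r\le\min(m,n)\}$ for reducibility;

(b) $n(n-1)/2$ for the failure of reducibility.

The lower bound in (b) holds even in the class of problems whose only feasible point is the origin.

Proof of (a): Suppose that (1) holds. By Carathéodory's theorem, $c_0+\sum_{j\in J}c_j=0$ for some $c_0\in\partial f$ and some linearly independent $c_j\in\Gamma_j$ $(j\in J)$. If $J$ is empty, agent $0$ need only test that $0\in\partial f$.

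Otherwise let $W$ be the span of these vectors, and let $r=|J|$. Some coordinate projection $\pi$ maps $W$ isomorphically onto $R^r$. Given $\pi$, the space $W$ is described by $r(n-r)$ real numbers. Choose rational open boxes $Q_j\ni\pi c_j$, for $j\in J\cup\{0\}$, so small that every point of $-Q_0$ is a positive combination of any points chosen one from each $Q_j$ $(j\in J)$.

The integer encodes $J$, $\pi$, and the boxes, and the real numbers describe $W$. Agent $j\in J$ tests that $\pi(\Gamma_j\cap W)$ meets $Q_j$. Agent $0$ tests that $\pi(\partial f\cap W)$ meets $Q_0$. Since $\pi$ is injective on $W$, these tests imply (1).

For the lower bound, take $1\le r\le\min(m,n)$ and $a_1,\dots,a_r\in R^{n-r}$. Put $g_j(x)=(e_j,a_j)\cdot x$ for $j\le r$, where the $e_j$ are the unit vectors of $R^r$. Let the other constraints be zero, and let $f=-\sum g_j$. This problem is reducible.

If $a$ and $a'$ share a certificate, the problem remains reducible when $a_j$ is replaced by $a_j'$ in $g_j$ alone. The first $r$ coordinates of (1) force $y_1=\dots=y_r=1$, and the others then give $a_j=a_j'$. Lemma 1 yields $N\ge r(n-r)$.

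Proof of (b): Suppose that (1) fails. Let $K$ be the set of positive multiples of points of $\partial f$, and let $\Gamma=\sum\Gamma_j$. The convex cones $K$ and $-\Gamma$ are disjoint. We apply the classical lexicographic separation (cf. [7]).

Put $X^1=R^n$. As long as $K\cap X^i$ is nonempty, separation in $X^i$ gives a unit vector $\xi^i\in X^i$ that is nonnegative on $K\cap X^i$ and on $\Gamma\cap X^i$. Put $X^{i+1}=X^i\cap(\xi^i)^\perp$. Since $0\notin K$, the process stops after $l\le n$ steps. The vector

$$(c\cdot\xi^1,\dots,c\cdot\xi^l) \tag{4}$$

is then lexicographically positive for $c\in\partial f$, and lexicographically nonnegative for $c\in\partial g_j$. These are separate tests,[2/] and together they exclude (1). The orthonormal $l$-frames form a set of dimension at most $n(n-1)/2$.

For the lower bound, let $\Lambda$ be the cone of lexicographically nonnegative vectors of $R^n$. Define
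$$B_i=\{c\mid c_1=\dots=c_{i-1}=0,\ |c|^2\le c_i\},\qquad E=\operatorname{conv}(B_1\cup\dots\cup B_n).$$
The set $B_i$ is a full-dimensional ball in the span of $e_i,\dots,e_n$, and $E$ generates the cone $\Lambda$. For an orthogonal matrix $O$, take
$$f=h_{O(e_n+E)},\qquad g_1=\hat h_{OE},$$
with the other constraints zero. The problem is not reducible, because $e_n+E+\Lambda\subset\Lambda\setminus\{0\}$.

Let $\mathcal O$ be the set of matrices passing a fixed certificate. For $O,O'\in\mathcal O$, the mixed problem is not reducible, so $O'(e_n+E)$ misses $-O\Lambda$. As $\Lambda\cup-\Lambda=R^n$, the convex set
$$G=\operatorname{conv}\bigcup_{O'\in\mathcal O}O'(e_n+E)$$
lies in $O\Lambda$ for every $O\in\mathcal O$.

Fix the first $i-1$ columns of a member of $\mathcal O$, where $i<n$, and let $X$ be their orthogonal complement. Let $O\in\mathcal O$ have these columns, and let $\xi$ be its $i$-th column. The hyperplane $X\cap\xi^\perp$ of $X$ supports $G\cap X$. The contact set contains $O(e_n+B_{i+1})$, so it has interior points relative to that hyperplane.

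There are only countably many such hyperplanes. Indeed, if $G\cap X$ has no interior in $X$, the hyperplane must be its affine hull. Otherwise the relative interiors of the contact sets are disjoint open subsets of the boundary of $G\cap X$.

Thus the $i$-th column has countably many possible values, given the earlier ones. The last column has at most two. Hence $\mathcal O$ is countable, and Lemma 1 gives $N\ge n(n-1)/2$. (QED)

## IV. Dialogues Deciding the Lagrangian Reduction

1. Let $n\ge3$, $d\ge2$, and $k=n-2$. Let $\Pi$ be the space of real polynomials of degree at most $d$ in $\theta\in R^k$. Its dimension is
$$\nu=\binom{d+k}{k}=\binom{n+d-2}{d}.$$
We identify a polynomial with its vector of coefficients.

Let $B$ be the closed unit ball of $R^k$. Let $\mathcal P\subset\Pi$ be the open semialgebraic set of polynomials that have positive definite Hessian throughout $B$ and are positive on the boundary of $B$. For $p,q\in\mathcal P$, define
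$$C_p=\operatorname{conv}\{(\theta,p(\theta),1)\mid\theta\in B\},\qquad C'_q=\operatorname{conv}\{(-\theta,q(\theta),-1)\mid\theta\in B\},$$
and consider the problem

$$f=h_{C_p},\qquad g_1=\hat h_{C'_q}. \tag{5}$$

The origin is its only feasible point. Thus optimality is known in advance, and only the existence of a multiplier is in doubt. Put $\mu(p,q)=\min_B(p+q)$.

LEMMA 2: Problem (5) is reducible if and only if $\mu(p,q)\le0$.

Proof: The last coordinate shows that (1) is equivalent to $0\in C_p+C'_q$. If $\mu\le0$, then $p+q$ has a zero in $B$, since it is positive on the boundary. This zero gives $0\in C_p+C_q'$. Conversely, let $(\theta,a,1)\in C_p$ and $(-\theta,-a,-1)\in C'_q$. By convexity $a\ge p(\theta)$ and $-a\ge q(\theta)$, so $\mu\le0$. (QED)

2. We shall run a dialogue on a pair $(p,q)$ with $\mu(p,q)=0$ that satisfies no other algebraic relation. We need some standard facts about such points.

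Let $F$ be a subfield of $R$, and let $w\in R^r$. Denote by $\operatorname{Loc}(w/F)$ the germ at $w$ of the set of common real zeros of all polynomials over $F$ that vanish at $w$. A *derivation over $F$* is an additive map $\delta:R\to R$ that vanishes on $F$ and satisfies $\delta(ab)=a\,\delta b+b\,\delta a$. It acts on vectors by coordinates, and on polynomials by coefficients. Its values on numbers algebraically independent over $F$ may be prescribed arbitrarily [10, Chapter VIII, Section 5].

LEMMA 3:

(a) $\operatorname{Loc}(w/F)$ is a germ of analytic manifold, of dimension equal to the transcendence degree of $F(w)$ over $F$. Its tangent space at $w$ is $\{\delta w\mid\delta\text{ a derivation over }F\}$, and has a basis with coordinates in $F(w)$.

(b) A set that is semialgebraic over $F$ and contains $w$ contains $\operatorname{Loc}(w/F)$.

(c) A rational map $\psi$ over $F$, defined at $w$, maps $\operatorname{Loc}(w/F)$ submersively onto $\operatorname{Loc}(\psi(w)/F)$.

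(The proof is in the appendix.)

3. Fix a dialogue that stops on all the problems (5). We do not yet assume that its verdicts are correct. It involves countably many tests. On the two families (5), all of them are therefore semialgebraic over one countable field $F_0\subset R$.

Choose $\bar\theta\in R^k$, numbers $s_\alpha$ $(2\le|\alpha|\le d)$, and $p\in\Pi$, and put

$$s(\theta)=\sum_\alpha s_\alpha(\theta-\bar\theta)^\alpha,\qquad q=s-p. \tag{6}$$

Let these $2\nu-1$ parameters range over an open box $\Omega$ around the values for which $\bar\theta=0$ and $p=q=|\theta|^2$. We take $\Omega$ so small that $p,q\in\mathcal P$ and $\bar\theta$ is interior to $B$.

Then $\mu(p,q)=0$, the minimum is attained only at $\bar\theta$, and the Hessian $H$ of $s$ at $\bar\theta$ is positive definite. By the implicit function theorem, $\mu$ is analytic near $(p,q)$, with differential

$$(v,u)\mapsto v(\bar\theta)+u(\bar\theta). \tag{7}$$

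Call the pair *generic* if its parameters are algebraically independent over $F_0$. Almost every point of $\Omega$ gives a generic pair. Fix one, let $z_1,\dots,z_T$ be the real announcements made on it, and put $F_t=F_0(z_1,\dots,z_t)$.

Applying a derivation to (6) gives
$$\delta s=\sum_\alpha(\delta s_\alpha)(\theta-\bar\theta)^\alpha-\nabla s(\theta)\cdot\delta\bar\theta .$$
Consequently,

$$(\delta s)(\bar\theta)=0,\qquad \delta\bar\theta=-H^{-1}\nabla(\delta s)(\bar\theta). \tag{8}$$

LEMMA 4: There are subspaces $\Pi=V_0\supset\dots\supset V_T$, belonging to agent $0$, and $\Pi=U_0\supset\dots\supset U_T$, belonging to agent $1$, such that

$$\{(\delta p,\delta q)\mid\delta\text{ over }F_t\}=\{(v,u)\in V_t\times U_t\mid v(\bar\theta)+u(\bar\theta)=0\}. \tag{9}$$

At step $t$ only the subspace of the agent who announces $z_t$ can change, and it loses at most one dimension.

Proof: For derivations over $F_0$, the values $\delta p$, $\delta s_\alpha$, and $\delta\bar\theta$ are arbitrary. Since $H$ is invertible, $\delta s$ is then an arbitrary polynomial of $\Pi$ vanishing at $\bar\theta$. This proves (9) for $t=0$.

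Suppose that agent $1$ announces $z_t$. Then $z_t$ is the only solution of a semialgebraic condition over $F_{t-1}(q)$, so it is algebraic over that field. Hence $P(q,z_t)=0$ for some polynomial $P$ over $F_{t-1}$ whose derivative in the last variable is nonzero at that point. It follows that $\delta z_t=\lambda(\delta q)$ for all $\delta$ over $F_{t-1}$, where $\lambda$ is a fixed linear form on $\Pi$.

Such a $\delta$ is a derivation over $F_t$ exactly when $\lambda(\delta q)=0$. We may therefore take $U_t=U_{t-1}\cap\ker\lambda$ and $V_t=V_{t-1}$. The other case is symmetric. (QED)

Call a subspace of $\Pi$ *live* if it contains a polynomial that does not vanish at $\bar\theta$. From (9) and Lemma 3(a) we obtain:

(10) If $V_t$ is live, then $U_t$ is the tangent space of $\operatorname{Loc}(q/F_t)$, and has a basis of polynomials over $F_t(q)$.

The same holds with the agents interchanged.

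4. The next lemma is the heart of the argument.

LEMMA 5: If $t\le T$ and $t<\nu$, then both $V_t$ and $U_t$ are live.

Proof: Suppose that one of the subspaces ceases to be live, and let $\tau$ be the first step at which this happens. Lemma 4 gives

$$\tau\ge\operatorname{codim}V_\tau+\operatorname{codim}U_\tau. \tag{11}$$

We shall show that the right side is at least $\nu$.

(i) *A rank common to the two agents.* For $t<\tau$, let $V_t^0$ and $U_t^0$ consist of the members of $V_t$ and $U_t$ that vanish at $\bar\theta$. Let $\rho_t$ be the rank of the bilinear form

$$(v,u)\mapsto\nabla u(\bar\theta)\cdot H^{-1}\nabla v(\bar\theta)\quad\text{on }V_t^0\times U_t^0. \tag{12}$$

Then $\rho_0=k$, and at each step $\rho_t$ either stays the same or drops by one.

Put $Z_t=\operatorname{Loc}(\bar\theta/F_t(q))$. Informally, this is the set of positions of the minimizer that agent $1$ still considers possible. The germs $Z_t$ decrease. When agent $1$ speaks, $F_t(q)$ is algebraic over $F_{t-1}(q)$. The two germs then have the same dimension, so $Z_t=Z_{t-1}$.

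By (9), the derivations over $F_t(q)$ give exactly the values $\delta p\in V_t^0$. By (8), the tangent space of $Z_t$ is therefore

$$\{H^{-1}\nabla v(\bar\theta)\mid v\in V_t^0\}. \tag{13}$$

Let $\Phi_t$ send $\theta$ to the class of the linear form $u\mapsto u(\theta)$ in the projective space of the dual of $U_t$. It is defined near $\bar\theta$ because $U_t$ is live. In the basis given by (10), it is a rational map over $F_t(q)$. By Lemma 3(c), it maps $Z_t$ submersively onto a manifold germ $M_t$.

The differential of $\Phi_t$ at $\bar\theta$ annihilates a vector $\xi$ exactly when $\nabla u(\bar\theta)\cdot\xi=0$ for all $u\in U_t^0$. Comparing (12) and (13), we find that $\dim M_t=\rho_t$.

(ii) *Nested slices.* We construct manifold germs $Y_0\supset Y_1\supset\dots\supset Y_{\tau-1}$ at $\bar\theta$ such that $\Phi_t$ maps $Y_t$ diffeomorphically onto $M_t$. We do not require $Y_t\subset Z_t$. Start with $Y_0=Z_0$, which is the germ of $R^k$.

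If agent $0$ announces $z_t$, then $\Phi_t=\Phi_{t-1}$, and $M_t$ is a submanifold of $M_{t-1}$. Let $Y_t$ be its inverse image in $Y_{t-1}$.

If agent $1$ announces $z_t$, then $\Phi_t=\pi\circ\Phi_{t-1}$, where $\pi$ restricts linear forms from $U_{t-1}$ to $U_t$. Since $Z_t=Z_{t-1}$, the map $\pi$ is a submersion of $M_{t-1}$ onto $M_t$. Hence $\Phi_t$ is a submersion of $Y_{t-1}$ onto $M_t$. If $\rho_t=\rho_{t-1}$, put $Y_t=Y_{t-1}$. Otherwise the differential of this submersion has a line as its kernel. Choose an affine function $\ell$ that vanishes at $\bar\theta$ and is not constant along that line, and put

$$Y_t=Y_{t-1}\cap\{\ell=0\}. \tag{14}$$

Whether a member of $U_t$ vanishes at $\theta$ depends only on $\Phi_t(\theta)$. Hence:

(15) A member of $U_t$ vanishes on $Y_t$ if and only if it vanishes on $Z_t$. In case (14), this is also equivalent to its vanishing on $Y_{t-1}$.

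(iii) *The cost of a drop in rank.* Let $I_t$ be the space of members of $\Pi$ that vanish on $Y_t$, and define
$$\gamma_t=\dim I_t-\dim(I_t\cap U_t).$$
This is the dimension of the image of $I_t$ in $\Pi/U_t$, so $0\le\gamma_t\le\operatorname{codim}U_t$. Since $I_t$ increases and $U_t$ decreases, $\gamma_t$ never decreases.

Suppose that an announcement of agent $1$ lowers the rank from $j$ to $j-1$, so that (14) applies. By (15),
$$I_t\cap U_t\subset I_{t-1}\cap U_{t-1},$$
and hence $\gamma_t-\gamma_{t-1}\ge\dim I_t-\dim I_{t-1}$.

Some $j$ of the variables $\theta_1,\dots,\theta_k$ are local coordinates on $Y_{t-1}$. Let $r$ be a nonzero polynomial of degree at most $d-1$ in these variables. The product $\ell r$ belongs to $I_t$. It does not belong to $I_{t-1}$, because $\ell$ and $r$ are each nonzero on a dense open part of $Y_{t-1}$. Therefore

$$\gamma_t-\gamma_{t-1}\ge\binom{d-1+j}{j}=\binom{d+j}{j}-\binom{d+j-1}{j-1}. \tag{16}$$

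Now repeat the construction with the agents interchanged. This gives nondecreasing numbers $\gamma'_t$ with $0\le\gamma'_t\le\operatorname{codim}V_t$. Since $H$ is symmetric, the ranks $\rho_t$ are the same as before. Each drop in rank thus contributes (16) to either $\gamma$ or $\gamma'$. Writing $\rho=\rho_{\tau-1}$ and summing over $j=\rho+1,\dots,k$, we obtain

$$\gamma_{\tau-1}+\gamma'_{\tau-1}\ge\nu-\binom{d+\rho}{\rho}. \tag{17}$$

(iv) *The last step.* By symmetry we may suppose that agent $1$ announces $z_\tau$. Then $V_\tau=V_{\tau-1}$ is live, and all members of $U_\tau$ vanish at $\bar\theta$.

By (10), $U_\tau$ has a basis of polynomials over $F_\tau(q)$. Since they vanish at $\bar\theta$, they vanish on $\operatorname{Loc}(\bar\theta/F_\tau(q))$. As in (i), this germ equals $Z_{\tau-1}$. By (15),
$$U_\tau\subset I_{\tau-1}\cap U_{\tau-1}.$$

Some $\rho$ of the variables are local coordinates on $Y_{\tau-1}$, and no nonzero polynomial in them vanishes there. Thus $\operatorname{codim}I_{\tau-1}\ge\binom{d+\rho}{\rho}$. It follows that
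$$\operatorname{codim}U_\tau\ge\binom{d+\rho}{\rho}+\gamma_{\tau-1},\qquad \operatorname{codim}V_\tau\ge\gamma'_{\tau-1}.$$
Together with (11) and (17), these inequalities give $\tau\ge\nu$. (QED)

5. We can now determine the cost of deciding Oniki's condition.

THEOREM 2: Let $n\ge3$ and $d\ge2$. The least cost of a dialogue that correctly decides reducibility for all the problems (5) is exactly $\binom{n+d-2}{d}$.

Proof: The function $f$ determines $p$, since $p(\theta)=\min\{a\mid(\theta,a,1)\in\partial f\}$ on $B$. Agent $0$ can announce the $\nu$ coefficients of $p$, after which agent $1$ announces the verdict as an integer.

Conversely, take any dialogue of cost less than $\nu$, and a generic pair $(p,q)$ for it. By Lemma 5, $V_T$ and $U_T$ are live. By (10) and (7), the function $\mu(p,\cdot)$ has nonzero differential at $q$ along $\operatorname{Loc}(q/F_T)$. It therefore takes positive values on this germ arbitrarily near $q$.

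Consider the set of $q'\in\mathcal P$ with which agent $1$ would have made the same announcement at each of his turns in the given history. This set is semialgebraic over $F_T$ and contains $q$. By Lemma 3(b), it contains $\operatorname{Loc}(q/F_T)$. Hence:

(18) Arbitrarily near $q$ there are polynomials $q'$ with $\mu(p,q')>0$ such that $(p,q')$ produces the same history as $(p,q)$.

By Lemma 2, the problem $(p,q)$ is reducible and the problem $(p,q')$ is not. The dialogue is wrong on one of them. (QED)

Corollary 1: For any $m\ge1$, reducibility in the class of all problems can be decided by a dialogue of finite cost if and only if $n\le2$.

Proof: If $n\le2$, each convex cone $\Gamma_j$ is described by an integer and two real numbers. Once these are announced, agent $0$ can check (1).

If $n\ge3$, add $m-1$ zero constraints to (5). Agent $1$ can make the announcements of the added agents, so Theorem 2 applies for every $d$. (QED)

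With differentiable constraints, by contrast, the $mn$ partial derivatives always suffice.

Corollary 2: Draw a dialogue at random from among dialogues of cost less than $\binom{n+d-2}{d}$ on the problems (5). Assume that the verdict is jointly measurable in the draw and in $(p,q)$. Then for every $\varepsilon<1/2$ there is a problem (5) on which the probability of error exceeds $\varepsilon$.

Proof: Fix one of the dialogues and a generic pair for it. The set $\Sigma$ of pairs that produce the same final pattern is semialgebraic over $F_0$.

By (9) and Lemma 3(a), $F_0(p,q)$ has transcendence degree $2\nu-1$ over $F_0$. The polynomials over $F_0$ that vanish at $(p,q)$ are therefore the multiples of one irreducible polynomial $P$. Any nonzero polynomial over $F_0$ is a power of $P$ times a polynomial that does not vanish at $(p,q)$. Thus, near $(p,q)$, membership in $\Sigma$ depends only on the sign of $P$.

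By Lemma 3, the germ of $\{P=0\}$ is a hypersurface contained in the hypersurface $\{\mu=0\}$, so the two coincide. Hence $P$ has constant sign on the nearby pairs with $\mu>0$. By (18), all these pairs belong to $\Sigma$. In particular, $(p,q+1/i)$ receives the same verdict as $(p,q)$ for all large $i$.

Now draw the parameters uniformly from $\Omega$, independently of the dialogue. By Fubini's theorem and bounded convergence, the probability that $(p,q)$ and $(p,q+1/i)$ receive different verdicts tends to zero. Their correct verdicts differ. If the error probability were at most $\varepsilon$ on every problem, that probability would be at least $1-2\varepsilon$. (QED)

(Remark: If $\hat h$ is replaced by $h$ in (5), the constraint satisfies Slater's condition and Lemma 2 is unchanged. Theorem 2 then gives the exact cost of deciding whether the origin is an optimum of these regular problems.)

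## V. Certificates for Constraint Qualifications

1. In this section only agents $1,\dots,m$ take part. The Slater–Uzawa conditions, which Oniki derives from his qualification, have certificate systems of size at most $n$: one posts a direction, and each agent examines his derivative along it. The weakest qualification for differentiable constraints is also of finite size. The next theorem shows that, without differentiability, no qualification of finite size is the weakest when $n\ge3$ and $m\ge2$.

THEOREM 3: Let $n\ge3$.

(a) For concave constraints that are differentiable at the origin, the least size of a certificate system for Lagrangian regularity is $(m-1)(n-1)$.

(b) For general concave constraints with $m\ge2$, there is no certificate system of finite size for Lagrangian regularity. This remains true for positively homogeneous constraints whose feasible set is one suitably chosen cone, known to all.

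(c) If $n\ge4$, statement (b) remains true when, in addition, each constraint that is not identically zero takes a positive value somewhere.[3/]

Proof of (a): Put $a_j=\nabla g_j(0)$ and $L=\{x\mid a_j\cdot x\ge0\text{ for all }j\}$. Let $K_j$ be the convex cone generated by $\{g_j\ge0\}$. Then
$$\{x\mid a_j\cdot x>0\}\subset K_j\subset\{x\mid a_j\cdot x\ge0\},$$
and $S$ generates the cone $\bigcap K_j$. By Farkas' lemma, (2) says that $\bigcap K_j$ is dense in $L$. By convexity, this means that every $K_j$ contains the relative interior of $L$.

Suppose the constraints are regular, and let $J$ be the set of $j$ for which $a_j$ vanishes on $L$. If $J$ is empty, a rational vector $\xi$ with $a_j\cdot\xi>0$ for all $j$ is a certificate.

Otherwise let $W$ be the span of the $a_j$ $(j\in J)$, and let $r=\dim W$. By Farkas' lemma, these vectors satisfy a linear relation with all coefficients positive. Hence they positively span $W$, and $r\le|J|-1$. For $j\notin J$, let $b_j$ be the normalized orthogonal projection of $a_j$ on $W^\perp$. The relative interior of $L$ is

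$$\{x\in W^\perp\mid b_j\cdot x>0\text{ for all }j\notin J\}. \tag{19}$$

Choose a coordinate projection $\pi$ that maps $W$ isomorphically onto $R^r$. Choose rational boxes $Q_j\ni\pi a_j$ $(j\in J)$ such that any points taken one from each box positively span $R^r$. The integer encodes $J$, $\pi$, and the boxes. The real numbers describe $W$ and the $b_j$. The tests are as follows.

* Agent $j\in J$ tests that $a_j\in W$, that $\pi a_j\in Q_j$, and that (19) is a nonempty subset of $K_j$.
* Agent $j\notin J$ tests that the projection of $a_j$ on $W^\perp$ is a positive multiple of $b_j$.

For any constraints passing these tests, $L$ is the closure of (19), and (19) lies in every $K_j$. Such constraints are regular. The number of real parameters is
$$r(n-r)+(m-|J|)(n-r-1)\le(r+m-|J|)(n-1)\le(m-1)(n-1).$$

For the lower bound we may assume $m\ge2$. Let $\alpha_2,\dots,\alpha_m$ range over disjoint balls around $m-1$ distinct points of the unit sphere of $R^{n-1}$. Take the balls so small that the $\alpha_j$ are always the vertices of their convex hull. Put
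$$g_j(x)=(\alpha_j,1)\cdot x\quad(j\ge2),\qquad L_\alpha=\{x\mid g_j(x)\ge0\text{ for }j\ge2\},$$
and let $g_1(x)=-\operatorname{dist}(x,L_\alpha)^2$. These constraints are concave, differentiable, and regular.

Suppose that $\alpha$ and $\alpha'$ share a certificate. Take $g_1$ from $\alpha'$ and the other constraints from $\alpha$. Then (2) gives $(L_\alpha\cap L_{\alpha'})^*=L_\alpha^*$, so $L_\alpha\subset L_{\alpha'}$. By symmetry the two cones are equal. Their duals have the same extreme rays, so $\alpha=\alpha'$. Lemma 1 gives $N\ge(m-1)(n-1)$.

Proof of (b): It is enough to treat $n=3$ and $m=2$, since unused variables and zero constraints may be added. Write $c=(c',c_3)$ with $c'\in R^2$, and put
$$Q=\{c\mid |c'|\le c_3\},\qquad Q_0=\{c\mid |c'|+c_3^2\le c_3\}.$$
The cone $Q$ is its own dual. The compact convex set $Q_0$ generates the cone consisting of the origin and the interior of $Q$.

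For a closed subset $A$ of the unit circle, let
$$C(A)=\operatorname{conv}\big(Q_0\cup(A\times\{1\})\big),$$
and let $\Gamma(A)$ be the cone it generates. This cone lies in $Q$ and contains the interior of $Q$. It contains the extreme ray through $(e,1)$ exactly when $e\in A$.

Take $g_1=h_{C(A)}$ and $g_2=h_{C(A')}$. Each constraint has feasible set $Q$. A point on an extreme ray of $Q$ can be a sum of points of $Q$ only if they lie on that ray. By (2), therefore:

(20) The constraints are regular if and only if $A\cup A'$ is the whole circle.

Let $A_a$ be a union of $r$ disjoint nondegenerate closed arcs, parametrized by the list $a$ of their $2r$ endpoints. Let $A'_a$ be the closure of its complement. The resulting constraints form families and are regular.

If $a$ and $b$ share a certificate, then (20), applied to $A_a$ and $A'_b$, gives $A_b\subset A_a$. By symmetry $A_a=A_b$. Thus each certificate is passed by only finitely many $a$, and Lemma 1 gives $N\ge2r$. Since $r$ is arbitrary, no finite size suffices.

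Proof of (c): For $(x,t)\in R^3\times R$, use instead
$$g_1(x,t)=h_{C(A)}(x)+t,\qquad g_2(x,t)=h_{C(A')}(x)-t.$$
Each function takes positive values. Since $(0,1)\in\Gamma_1$ and $(0,-1)\in\Gamma_2$,
$$\Gamma_1+\Gamma_2=\big(\Gamma(A)+\Gamma(A')\big)\times R.$$
The functions $h_{C(A)}$ and $h_{C(A')}$ are nonpositive and vanish exactly on $Q$. Hence $S=Q\times\{0\}$ and $S^*=Q\times R$. Thus (20) holds again, and the same argument applies. (QED)

2. The hypotheses $m\ge2$ and $n\ge3$ in (b) are both needed. If $m=1$, the single agent can test (2). If $n\le2$, a certificate of bounded size can list all the cones $K_j$ and $\Gamma_j$, and these determine both sides of (2).

## Appendix

Proof of Lemma 3:

We begin with (b). A set semialgebraic over $F$ is described by the signs of finitely many polynomials over $F$. Those that vanish at $w$ vanish on $\operatorname{Loc}(w/F)$. The others have constant sign near $w$.

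For (a), order the coordinates so that $w_1,\dots,w_e$ form a transcendence basis of $F(w)$ over $F$. Each remaining $w_i$ is a simple root of an equation $P_i(w_1,\dots,w_e,w_i)=0$, with $P_i$ a polynomial over $F$. In a small rational box around $w$, these equations define the graph $M$ of an analytic map of the first $e$ coordinates. Clearly $\operatorname{Loc}(w/F)\subset M$.

Conversely, let a polynomial $P$ over $F$ vanish at $w$. The projection of $M\cap\{P=0\}$ to $R^e$ is semialgebraic over $F$ and contains $(w_1,\dots,w_e)$. These coordinates are algebraically independent, so by (b) the projection contains a neighborhood of that point. Hence $P$ vanishes on $M$ near $w$, and the two germs coincide.

The tangent space at $w$ is the common kernel of the gradients $\nabla P_i(w)$, whose entries lie in $F(w)$. It therefore has a basis over $F(w)$. Every $\delta w$ lies in this kernel. Since $\delta w_1,\dots,\delta w_e$ may be prescribed arbitrarily, the vectors $\delta w$ fill it.

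For (c), part (b) shows that $\psi$ maps $\operatorname{Loc}(w/F)$ into $\operatorname{Loc}(\psi(w)/F)$. Its differential sends $\delta w$ to $\delta(\psi(w))$, so by (a) it is surjective. (QED)

## FOOTNOTES

1/ A constraint with $g_j(0)>0$ affects neither reducibility nor regularity at the origin. Its owner may replace it by the zero function.

2/ The lexicographic minimum of (4) over $\partial\varphi$ is the list of iterated directional derivatives $d\varphi(\xi^1),\ d^2\varphi(\xi^1;\xi^2),\dots$ at the origin; see [13]. The optimal certificate is thus of the kind used in [14]: orthogonal auxiliary vectors, with sign conditions on the derivatives along them.

3/ In this example $\Gamma_1$ and $\Gamma_2$ are closed. It therefore also shows that closedness of the sum of two closed convex cones in $R^4$, held by different agents, has no certificate system of finite size.

## ABSTRACT

The objective and the $m$ constraints of a concave program in $n$ variables are held by different agents. The agents' rules are assumed semialgebraic on semialgebraic families of functions, and only real messages are counted. We find the exact worst-case sizes of certificates for the existence and for the nonexistence of Lagrangian multipliers at a given point. Both are at most $n(n-1)/2$. For $n\ge3$, deciding between the two cases has unbounded cost. On an explicit class of problems given by polynomials of degree at most $d$, $d\ge2$, it takes exactly $\binom{n+d-2}{d}$ real messages, which amounts to disclosing one function completely. Randomization with bounded error does not lower this number. For $n\ge3$, certifying the weakest constraint qualification takes exactly $(m-1)(n-1)$ real numbers when the constraints are differentiable. For general concave constraints with $m\ge2$, no finite number suffices.
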